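\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{mathpazo}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\goodS}{\gS^{\mathrm{G}}}
\newcommand{\badS}{\gS^{\mathrm{B}}}
\newcommand{\piE}{\pi^{\mathrm{E}}}
\newcommand{\piail}{\pi^{\mathrm{AIL}}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hd}{\widehat{d}}

\title{The Horizon-free Imitation Gap of Adversarial Imitation Learning:\\ A Short Proof by Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

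\begin{document}
\maketitle

\begin{abstract}
Adversarial imitation learning (AIL) can reproduce an expert over a long horizon from very few demonstrations. Xu, Li, Yu and Luo explained this on Markov decision processes with reachable bad absorbing states. There, AIL with the total variation distance (TV-AIL) has imitation gap $\gO(\min\{1,\sqrt{|\gS|/N}\})$ for every horizon, where $|\gS|$ counts the states and $N$ the expert trajectories. Their proof solves a non-convex multi-stage problem by backward induction, with the help of seven lemmas. We prove the same theorem from the definitions in under a page. The loss is a sum of terms, one for each time step and good state, and the expert minimizes all of these terms at once, whatever the data. Every optimal policy must therefore tie with the expert in every term. A single tie at the last time step then forces the expert action at all earlier time steps. The same idea gives a policy-independent bound for approximate solutions, an $\gO(\min\{1,|\gS|/N\})$ bound for Jensen--Shannon matching, and a guarantee when mistakes are not always fatal.
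\end{abstract}

\section{Introduction}\label{sec:intro}

In imitation learning, an agent has to act well after seeing only the trajectories of an expert. Behavioral cloning (BC) fits the expert's actions by supervised learning \citep{pomerleau1991}. It gets no guidance on states missing from the data, and one wrong action there can ruin the rest of an episode \citep{ross2010}. Adversarial imitation learning (AIL) fits the expert's state-action distribution instead. In locomotion benchmarks it often reaches expert performance with a handful of trajectories \citep{ho2016}.

The usual analysis of AIL cannot account for this, because it pays one estimation error for each of the $H$ time steps. \citet{xu2022} removed the factor $H$ on Markov decision processes (MDPs) with \emph{reachable bad absorbing states} (RBAS), in which any non-expert action is an irreversible failure. They showed that AIL with the total variation distance (TV-AIL) recovers the expert exactly before the last time step, even on states that were never demonstrated.

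Their proof, the stage-coupled analysis, is long. It first establishes positivity properties of an optimal policy. It then moves backward in time, freezing the policy at all steps but one and showing that the remaining piecewise linear problem has a unique solution. This paper shows that none of these subproblems has to be solved.

\subsection{Our Contribution}

We give a short, self-contained proof of the main theorem of \citet{xu2022}.

\begin{thm}[Informal Statement of Theorem~\ref{thm:main}]
On every RBAS MDP, for every horizon and every $N\ge1$, any solution of TV-AIL has expected imitation gap at most $\min\{1,\frac12\sqrt{|\gS|/N}\}$.
\end{thm}

The argument has three steps.
\begin{enumerate}
\item[(I)] No policy visits a demonstrated state-action pair more often than the expert does. We call this \emph{domination}.
\item[(II)] The loss is twice the total shortfall of the policy on the demonstrated pairs. So the expert minimizes each shortfall, and an optimal policy must do the same.
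\item[(III)] At the last time step, some good state is at least as frequent in the data as under the expert. An optimal policy may lose no probability there, and any earlier mistake would lose some.
\end{enumerate}
The proof uses no induction over time steps, no coordinatewise optimality conditions and no cited result. It covers every minimizer and includes the exact recovery statement.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the theorem, its complete proof (Section~\ref{sec:proof}) and three extensions. Section~\ref{sec:beyond} shows that the two conditions on the expert's transitions cannot be dropped.

\section{Related Work}\label{sec:related}

Compounding errors in BC were quantified by \citet{ross2010}. For tabular MDPs, \citet{rajaraman2020} showed that the optimal offline imitation gap is of order $\min\{H,|\gS|H^2/N\}$. Their lower bound instance is the prototype of an RBAS MDP. Distribution matching goes back to apprenticeship learning \citep{abbeel2004,syed2007}, and GAIL \citep{ho2016} is its best-known modern form.

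The closest work is \citet{xu2022}. We quote statement numbers from its revised arXiv version, in which the theorem we reprove is Theorem~4 and exact recovery is Proposition~1. The result also appears in an earlier preprint of the same authors \citep{xu2021}, for instances called Reset Cliff, with an analysis based on dynamic programming. We know of no other proof.

Several facts that we use occur in the appendices of \citet{xu2022}, though not in the proof of the main theorem. Their Lemma~3 says that the expert attains the minimum loss, and is deduced \emph{from} exact recovery. The proof of their Proposition~8, on approximate solutions, uses in passing that the expert maximizes the probability of each good state at the last step. Their Lemmas~4 and~5, on two small examples, use a state whose empirical frequency is at least its true probability. Our contribution is to see that domination gives the optimality of the expert directly and term by term, and that exact recovery then follows from one term.

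Later analyses of the horizon address different questions. \citet{foster2024} and \citet{li2026} obtain horizon-independent bounds for BC and for model-based AIL, respectively, when the total reward and the complexity of the function classes are bounded. Here the total reward can be $H$, and the gap is still at most $1$. \citet{zhou2026} prove fast rates for a regularized AIL criterion, whereas we study the unregularized imitation gap.

\section{Preliminary}\label{sec:prelim}

\subsection{Episodic Markov Decision Process}

An episodic MDP has finite state and action spaces $\gS$ and $\gA$, a horizon $H$ and an initial distribution $\rho$. For $h\in[H]=\{1,\dots,H\}$ it has transition probabilities $P_h(s'|s,a)$ and rewards $r_h(s,a)\in[0,1]$. A policy $\pi$ plays action $a$ in state $s$ at step $h$ with probability $\pi_h(a|s)$, and $\Pi$ denotes the set of all policies. We write $d_h^\pi$ for the law of the state-action pair at step $h$. The value of $\pi$ is $V(\pi)=\sum_{h=1}^H\langle d_h^\pi,r_h\rangle$.

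Let $x_+=\max\{x,0\}$. If $\mu$ and $\nu$ are probability vectors, the positive and negative parts of $\mu-\nu$ have equal mass. This gives the classical relations
\begin{equation}\label{eq:tv}
|\langle\mu-\nu,f\rangle|\;\le\;\sum_x\big(\mu(x)-\nu(x)\big)_+\;=\;\tfrac12\|\mu-\nu\|_1
\qquad\text{whenever }0\le f\le1 .
\end{equation}

\subsection{Imitation Learning}

The learner knows $\rho$ and the transitions, but not the rewards. It receives $N\ge1$ independent trajectories of a deterministic expert $\piE$. Let $\hd_h(s,a)$ be the fraction of these trajectories whose pair at step $h$ is $(s,a)$. The expected \emph{imitation gap} of the learner's output $\pi$ is $V(\piE)-\E[V(\pi)]$, where $\E$ averages over the data.

\subsection{Adversarial Imitation Learning}

TV-AIL returns an arbitrary minimizer $\piail\in\Pi$ of
\begin{equation}\label{eq:ail}
\Loss(\pi)=\sum_{h=1}^H\big\|d_h^\pi-\hd_h\big\|_1 .
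\end{equation}

\section{A Horizon-free Imitation Gap of TV-AIL}\label{sec:main}

\subsection{RBAS MDPs}

\begin{asmp}[RBAS MDPs, \citealp{xu2022}]\label{asmp:rbas}
The states are partitioned into a good set $\goodS$ and a bad set $\badS$, and the expert plays $a^1$ on $\goodS$. For all $h\in[H]$:
\begin{enumerate}
\item[(i)] The support of $\rho$ is $\goodS$.
\item[(ii)] For $s\in\goodS$, the support of $P_h(\cdot|s,a^1)$ is $\goodS$.
\item[(iii)] If $s\in\badS$ or $a\ne a^1$, then $P_h(\goodS|s,a)=0$.
\end{enumerate}
\end{asmp}

Condition (ii) says that the expert action can lead to every good state and to no bad state. \citet{xu2022} display the first half in their Assumption~1. They state the second half in the paragraph after it and use it in their proof. Section~\ref{sec:beyond} shows that the theorem fails without either half.

For $s\in\goodS$ we abbreviate
\[
p_h^\pi(s)=d_h^\pi(s,a^1),\qquad q_h(s)=d_h^{\piE}(s,a^1),\qquad \hq_h(s)=\hd_h(s,a^1).
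\]
The expert visits only pairs in $\goodS\times\{a^1\}$. Hence $q_h$ and, almost surely, $\hq_h$ are probability vectors on $\goodS$. We omit ``almost surely'' from now on.

\subsection{Main Results}

\begin{prop}\label{prop:recovery}
Under Assumption~\ref{asmp:rbas}, every minimizer $\pi$ of \eqref{eq:ail} satisfies, for all $s\in\goodS$,
\begin{align}
&\pi_h(a^1|s)=1\quad\text{for all }h\in[H-1],\label{eq:early}\\
&q_H(s)-p_H^\pi(s)\le\big(q_H(s)-\hq_H(s)\big)_+ .\label{eq:last}
\end{align}
\end{prop}

\begin{thm}[Horizon-free Imitation Gap of TV-AIL]\label{thm:main}
Under Assumption~\ref{asmp:rbas}, every minimizer $\piail$ of \eqref{eq:ail} satisfies
\begin{equation}\label{eq:pathwise}
\big|V(\piE)-V(\piail)\big|\le\tfrac12\|q_H-\hq_H\|_1 .
\end{equation}
Consequently,
\[
V(\piE)-\E\big[V(\piail)\big]\le\min\bigg\{1,\ \frac12\sqrt{\frac{|\goodS|-1}{N}}\bigg\}.
\]
\end{thm}

The proof in \citet{xu2022} gives $\min\{1,2\sqrt{(|\gS|-1)/N}\}$, so Theorem~\ref{thm:main} contains their theorem, constants included.

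\subsection{Toward A Domination Analysis}\label{sec:proof}

\begin{proof}[Proof of Proposition~\ref{prop:recovery}]
\textbf{Step (I): the expert dominates.}
By (iii), a trajectory that is in a good state at step $h$ has visited only good states and played only $a^1$ before. So for every policy $\pi$ and every $s\in\goodS$,
\begin{equation}\label{eq:dom}
p_h^\pi(s)=\sum_{\substack{s_1,\dots,s_h\in\goodS\\ s_h=s}}
\bigg[\rho(s_1)\prod_{\ell=1}^{h-1}P_\ell(s_{\ell+1}|s_\ell,a^1)\bigg]
\prod_{\ell=1}^{h}\pi_\ell(a^1|s_\ell)\;\le\;q_h(s),
\end{equation}
because the last product is at most $1$, and equals $1$ for the expert.

\textbf{Step (II): a minimizer ties with the expert in every term.}
Since $\hd_h$ is supported on $\goodS\times\{a^1\}$, the identity in \eqref{eq:tv} gives
\begin{equation}\label{eq:shortfall}
\Loss(\pi)=2\sum_{h=1}^H\sum_{s\in\goodS}\big(\hq_h(s)-p_h^\pi(s)\big)_+ .
\end{equation}
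By \eqref{eq:dom}, each term is at least its value for the expert. If $\pi$ is a minimizer, then $\Loss(\pi)\le\Loss(\piE)$, so each term equals its value for the expert. In particular,
\[
\hq_H(s)-p_H^\pi(s)\le\big(\hq_H(s)-q_H(s)\big)_+ .
\]
Adding $q_H(s)-\hq_H(s)$ to both sides gives \eqref{eq:last}.

\textbf{Step (III): one tie determines the earlier actions.}
Both $q_H$ and $\hq_H$ sum to $1$, so some $s^\star\in\goodS$ has $\hq_H(s^\star)\ge q_H(s^\star)$. By \eqref{eq:last}, equality holds in \eqref{eq:dom} at $(h,s)=(H,s^\star)$. All the brackets in \eqref{eq:dom} are positive, by (i) and (ii). Hence $\prod_{\ell=1}^H\pi_\ell(a^1|s_\ell)=1$ for $s_H=s^\star$ and every choice of $s_1,\dots,s_{H-1}\in\goodS$. This gives \eqref{eq:early}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi=\piail$. By \eqref{eq:early}, $d_h^\pi=d_h^{\piE}$ for $h<H$. Then \eqref{eq:tv} and \eqref{eq:last} give
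\[
\big|V(\piE)-V(\pi)\big|
=\big|\langle d_H^{\piE}-d_H^\pi,r_H\rangle\big|
\le\sum_{s\in\goodS}\big(q_H(s)-p_H^\pi(s)\big)_+
\le\sum_{s\in\goodS}\big(q_H(s)-\hq_H(s)\big)_+ .
\]
The last sum equals $\frac12\|q_H-\hq_H\|_1$ and is at most $1$. Finally, $\hq_H(s)$ has mean $q_H(s)$ and variance $q_H(s)(1-q_H(s))/N$. Two applications of the Cauchy--Schwarz inequality give the standard estimate
\[
\E\|q_H-\hq_H\|_1\le\sum_{s\in\goodS}\sqrt{\frac{q_H(s)\,(1-q_H(s))}{N}}\le\sqrt{\frac{|\goodS|-1}{N}} .\qedhere
\]
\end{proof}

This completes the proof of the main theorem. Nothing in the rest of the paper is needed for it.

\begin{rem}[Comparison with the Stage-coupled Analysis]
The proof of exact recovery in \citet{xu2022} rests on their Lemmas 1, 2, 7--10 and 12. It varies one $\pi_h$ at a time, so the coefficients of each subproblem depend on the unknown optimal policy at the other steps. These coefficients must first be shown to be positive, and the later steps must be identified before the earlier ones. In \eqref{eq:dom} the whole policy is compared with the expert at once. The coefficients belong to the MDP alone and are positive by assumption. Non-convexity plays no role, since one policy minimizes all the terms of \eqref{eq:shortfall}.
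\end{rem}

\begin{rem}[All Minimizers]
A policy satisfying \eqref{eq:early} and \eqref{eq:last} ties with the expert in every term of \eqref{eq:shortfall}, so these conditions describe the minimizers exactly. Given \eqref{eq:early}, condition \eqref{eq:last} reads $\pi_H(a^1|s)\ge\min\{1,\hq_H(s)/q_H(s)\}$. If $|\gA|\ge2$ and $r_H$ is the indicator of $a^1$, taking equality here gives equality in \eqref{eq:pathwise}.
\end{rem}

\subsection{Extensions}\label{sec:ext}

The three results below use the same idea and are proved in Appendix~\ref{app:proofs}.

\subsubsection{When The Loss Is Minimized Approximately}

Call $\pi$ \emph{$\varepsilon$-optimal} if $\Loss(\pi)\le\min_{\pi'\in\Pi}\Loss(\pi')+\varepsilon$.

\begin{thm}\label{thm:approx}
Under Assumption~\ref{asmp:rbas}, let $\kappa$ be the minimum of $P_h(s'|s,a^1)$ over $h<H$ and $s,s'\in\goodS$, with $\kappa=1$ if $H=1$. Every $\varepsilon$-optimal policy $\pi$ satisfies
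\begin{equation}\label{eq:approx}
\big|V(\piE)-V(\pi)\big|\le\tfrac12\|q_H-\hq_H\|_1+\frac{\varepsilon}{\kappa}.
\end{equation}
\end{thm}

Theorem~6 of \citet{xu2022} has an additive term of order $\varepsilon/c(\pi)$ and requires $\pi$ to lie in a candidate set. Their constant $c(\pi)$ is the least probability under $\pi$ of being in $s'$ at step $h$ given the pair $(s,a^1)$ at step $\ell$, over $\ell<h$ and $s,s'\in\goodS$. Taking $h=\ell+1$ shows that $c(\pi)\le\kappa$. So Theorem~\ref{thm:approx} implies their bound, and its constant does not depend on the returned policy.

\subsubsection{When The Jensen--Shannon Divergence Is Used}

The unregularized GAIL objective uses $\JS(\mu,\nu)=\KL(\mu,\frac{\mu+\nu}{2})+\KL(\nu,\frac{\mu+\nu}{2})$. \citet{xu2022} observed numerically that its gap on an RBAS MDP does not grow with $H$. Domination proves this, with a faster rate than in Theorem~\ref{thm:main}.

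\begin{thm}\label{thm:js}
Under Assumption~\ref{asmp:rbas}, every minimizer $\pi\in\Pi$ of $\sum_{h=1}^H\JS(d_h^\pi,\hd_h)$ satisfies \eqref{eq:early}, and
\[
V(\piE)-\E[V(\pi)]\le\min\Big\{1,\ \frac{|\goodS|}{\mathrm{e}N}\Big\}.
\]
\end{thm}

\subsubsection{When Mistakes Are Not Always Fatal}

We can let wrong actions and bad states lead to good states, provided the expert action does so more often.

\begin{asmp}[Margin $\kappa\in(0,1{]}$]\label{asmp:margin}
Assumption~\ref{asmp:rbas} holds with (iii) replaced by the following conditions, for all $h<H$ and $s,s'\in\goodS$:
\begin{align*}
P_h(s'|s,a)&\le P_h(s'|s,a^1)-\kappa\quad\text{for all }a\ne a^1,\\
P_h(s'|b,a)&\le P_h(s'|s,a^1)-\kappa\quad\text{for all }b\in\badS,\ a\in\gA .
\end{align*}
\end{asmp}

\begin{prop}\label{prop:margin}
Under Assumption~\ref{asmp:margin}, every $\varepsilon$-optimal policy satisfies \eqref{eq:approx}, and every minimizer of \eqref{eq:ail} satisfies \eqref{eq:early}.
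\end{prop}

Both relaxations were proposed by \citet[Propositions~4 and~5]{xu2022}. They treat them one at a time, under different numerical conditions, on examples with two good states and $H\le3$.

\section{Beyond RBAS MDPs}\label{sec:beyond}

Step (II) used that the expert never leaves $\goodS$, and Step (III) used that it can move between any two good states. If either half of (ii) is dropped, the gap can be linear in $H$. In both examples, $N=1$, $\gA=\{a^1,a^2\}$, $\badS=\{b\}$, and (i) and (iii) hold. The reward is $1$ on $\goodS\times\{a^1\}$ and $0$ elsewhere. The expert plays $a^1$ everywhere, which is optimal.

\begin{example}[The Expert Can Fail]
Let $\goodS=\{g\}$ and $H\ge3$. Set $P_1(g|g,a^1)=\frac12$ and $P_h(g|g,a^1)=1$ for $h\ge2$, so that $V(\piE)=1+\frac{H-1}{2}$. With probability $\frac12$ the demonstration visits $g,b,\dots,b$. On this event, put $x=\pi_1(a^1|g)$ and $y=\pi_2(a^1|g)$. The first three steps alone give
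\[
\tfrac12\Loss(\pi)\ge(1-x)+\frac x2+\frac{xy}{2}=1-\frac{x(1-y)}{2}.
\]
The policy with $x=1$ and $y=0$ that plays $a^1$ at $b$ has $\frac12\Loss=\frac12$. So every minimizer has $x=1$ and $y=0$, and its value is $1$. The gap is never negative, so its expectation is at least $(H-1)/4$.
\end{example}

\begin{example}[Good States Do Not Communicate]
This is a variant of the isolated-state instances in \citet[Section~5]{xu2022}. Let $\rho$ be uniform on two good states, and let $a^1$ leave the state unchanged. The demonstration stays in one of the two states. Consider the policy that plays $a^1$ there and $a^2$ in the other. Relations \eqref{eq:dom} and \eqref{eq:shortfall} still hold, and this policy ties with the expert in every term. It is therefore a minimizer, and its gap is $H/2$.
\end{example}

\section{Conclusion}

On an RBAS MDP, a mistake can only remove probability from the demonstrated pairs, and such a removal never lowers the matching loss. The expert is thus optimal term by term for every dataset, and one term at the last step determines all earlier actions. This gives the horizon-free theorem of \citet{xu2022} without multi-stage optimization. It remains to understand MDPs in which a non-expert action can make a demonstrated state more likely, since domination fails there.

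\appendix

\section{Proof of Results in Section~\ref{sec:ext}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:approx} and Proposition~\ref{prop:margin}}

An RBAS MDP satisfies Assumption~\ref{asmp:margin} with the $\kappa$ of Theorem~\ref{thm:approx}, so it suffices to prove Proposition~\ref{prop:margin}. Fix a policy $\pi$ and define the vector $e_h=q_h-p_h^\pi$ on $\goodS$. The following lemma is a quantitative form of domination.

\begin{lem}\label{lem:dom}
Under Assumption~\ref{asmp:margin}, $e_h\ge0$ for all $h\in[H]$. Moreover, $e_{h+1}(s')\ge\kappa\|e_h\|_1$ for all $h<H$ and $s'\in\goodS$.
\end{lem}

\begin{proof}
For $s\in\goodS$, let $d_h^\pi(s)=\sum_a d_h^\pi(s,a)$ and $m_h(s)=q_h(s)-d_h^\pi(s)$. Then
\[
e_h(s)=m_h(s)+\sum_{a\ne a^1}d_h^\pi(s,a)\ge m_h(s),
\]
and $\sum_{s\in\goodS}m_h(s)$ is the probability that $\pi$ is in a bad state at step $h$.

We have $m_1=0$. Suppose that $m_h\ge0$ for some $h<H$, and fix $s'\in\goodS$. By the second margin condition, the probability flowing into $s'$ from bad states is at most $\sum_{s\in\goodS}m_h(s)\,(P_h(s'|s,a^1)-\kappa)$. The first margin condition bounds the flow from non-expert actions at good states. Together they give
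\[
d_{h+1}^\pi(s')\le\sum_{s\in\goodS}\Big[p_h^\pi(s)P_h(s'|s,a^1)+e_h(s)\big(P_h(s'|s,a^1)-\kappa\big)\Big]
=q_{h+1}(s')-\kappa\|e_h\|_1 .
\]
Thus $e_{h+1}(s')\ge m_{h+1}(s')\ge\kappa\|e_h\|_1\ge0$, and the lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
Let $\pi$ be $\varepsilon$-optimal and put $u_h(s)=(q_h(s)-\hq_h(s))_+$. We claim that
\[
\big(\hq_h(s)-p_h^\pi(s)\big)_+-\big(\hq_h(s)-q_h(s)\big)_+=\big(e_h(s)-u_h(s)\big)_+ .
\]
If $\hq_h(s)\ge q_h(s)$, both sides equal $e_h(s)$, because $e_h\ge0$. Otherwise both equal $(\hq_h(s)-p_h^\pi(s))_+$.

Set $\Delta_h=\sum_{s\in\goodS}(e_h(s)-u_h(s))_+$. Formula \eqref{eq:shortfall} does not use (iii), so
\[
2\sum_{h=1}^H\Delta_h=\Loss(\pi)-\Loss(\piE)\le\varepsilon .
\]
As in Step (III), $u_{h+1}$ vanishes at some good state. Lemma~\ref{lem:dom} at that state gives $\kappa\|e_h\|_1\le\Delta_{h+1}$ for $h<H$. Also $\|e_H\|_1\le\|u_H\|_1+\Delta_H$. By \eqref{eq:tv},
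\[
\big|V(\piE)-V(\pi)\big|\le\sum_{h=1}^H\|e_h\|_1
\le\|u_H\|_1+\frac{\varepsilon}{2\kappa}+\frac{\varepsilon}{2}
\le\tfrac12\|q_H-\hq_H\|_1+\frac{\varepsilon}{\kappa}.
\]
If $\varepsilon=0$, then $e_h=0$ for $h<H$. So $d_h^\pi(s)\,\pi_h(a^1|s)=q_h(s)>0$ for $s\in\goodS$, while $d_h^\pi(s)\le q_h(s)$ because $m_h\ge0$. This gives \eqref{eq:early}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:js}}

\begin{proof}
Let $\varphi(t,c)=t\log t+c\log c-(t+c)\log(t+c)$, with $0\log0=0$. Then $\JS(\mu,\nu)=2\log2+\sum_x\varphi(\mu(x),\nu(x))$ and $\varphi(t,0)=0$. Hence
\[
\sum_{h=1}^H\JS(d_h^\pi,\hd_h)=2H\log2+\sum_{h=1}^H\ \sum_{s\in\goodS:\ \hq_h(s)>0}\varphi\big(p_h^\pi(s),\hq_h(s)\big).
\]
For $c>0$, the continuous function $\varphi(\cdot,c)$ is strictly decreasing, since its derivative at $t>0$ is $\log\frac{t}{t+c}<0$. By \eqref{eq:dom}, the expert minimizes every term. A minimizer $\pi$ must therefore have $p_h^\pi(s)=q_h(s)$ whenever $\hq_h(s)>0$.

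Choose any $s^\star$ with $\hq_H(s^\star)>0$. Equality holds in \eqref{eq:dom} at $(H,s^\star)$, which gives \eqref{eq:early} as in Step (III). As in the proof of Theorem~\ref{thm:main},
\[
V(\piE)-V(\pi)\le\sum_{s\in\goodS}\big(q_H(s)-p_H^\pi(s)\big)\le\sum_{s\in\goodS:\ \hq_H(s)=0}q_H(s)\le1 .
\]
The last sum is the missing mass, which also drives the analysis of BC in \citet{rajaraman2020}. Its expectation is $\sum_{s\in\goodS}q_H(s)(1-q_H(s))^N$. This is at most $|\goodS|/(\mathrm{e}N)$, because $x(1-x)^N\le x\,\mathrm{e}^{-Nx}\le1/(\mathrm{e}N)$ on $[0,1]$.
\end{proof}

\end{document}
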